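# The intrinsic dimension of Bloch responses and the search cost of undersampled Magnetic Resonance Fingerprint reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast searches in Magnetic Resonance Fingerprinting (MRF) rely on the premise that a dictionary generated by few parameters has a small doubling dimension. We ask which geometries the Bloch equations can produce, and what it costs to search them when the data are undersampled.

We show that every finite Euclidean point set is, up to scale and arbitrarily small distortion, the normalized dictionary of a sequence with constant repetition time in which only $T1$ varies. For $L$ pulses, the worst-case doubling dimension of such dictionaries is $(1+o(1))\log_2L$. This behaviour is confined to fine scales. For $K$ parameters in a fixed box, and fingerprints of root-mean-square amplitude at least $\tau$, the dimension at scales above $\tau$ is at most $(K+o(1))\log_2\log(1/\tau)$ for every sequence. This is sharp for $T1$ dictionaries.

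We then study reconstruction at undersampling factor $R$, under the bi-Lipschitz condition $\beta<2\alpha$ used for exact iterations. CoverBLIP tolerates a search inaccuracy of order $R^{-1/2}$, where order $R^{-1}$ was known. On a synthetic $K$-dimensional dictionary, however, it either stalls or examines $\Omega(R^{K/2})$ atoms per voxel. We give an algorithm that avoids this cost. On the Bloch dictionaries above it reaches relative error $O(\tau)$, plus a noise term, with an average of $\log(2R)\,(\log 1/\tau)^{K+1+o(1)}$ fingerprint correlations per voxel, whatever the sequence and the dictionary size.

## 1. Introduction

MRF [1] estimates the relaxation times $T1,T2$ and the off-resonance frequency $B0$ by matching each voxel to a dictionary of simulated Bloch responses. When k-space is undersampled, the BLIP algorithm [2] repeats this matching inside projected gradient iterations. Golbabaee, Chen, Wiaux and Davies [3] replaced its exhaustive searches by $(1+\epsilon)$-approximate cover tree searches. The resulting method, CoverBLIP, saves orders of magnitude in their experiments.

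The theoretical case for this saving has two gaps. First, a cover tree is provably fast when the dictionary has bounded doubling dimension. The authors expect this of Bloch responses, but point out that they cannot prove it [3, Section 4.2]. Second, their convergence theorem requires $\epsilon<1/R$, so the searches must become nearly exact as the undersampling grows.

We ask what the searches really cost, in the worst case over pulse sequences and as a function of undersampling. The answer has three parts.

1. **Bloch dictionaries can have any shape.** One parameter, $T1$, suffices to reproduce any finite point set up to scale and small distortion (Theorem 4.1). Hence the doubling dimension has no bound in terms of the number and ranges of the parameters. At scales above $\tau$, and for fingerprints of amplitude at least $\tau$, it is nevertheless $O(\log\log(1/\tau))$ for all sequences, and this order is attained (Theorem 4.2).

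2. **The critical inaccuracy of CoverBLIP has order $R^{-1/2}$.** Under the embedding condition $\beta<2\alpha$, it converges below this level and can stall above it. Below this level, its search cost can be polynomial in $R$ (Theorem 5.1 and Proposition 5.2).

3. **The dependence on $R$ can be made logarithmic.** Under the same condition, one move in a neighbour graph per voxel and per iteration is enough. With part 1, this gives a polylogarithmic search cost without any assumption on the geometry of the Bloch manifold (Theorem 6.1 and Corollary 6.2).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats the geometry of dictionaries. Section 5 analyses CoverBLIP and introduces the new algorithm, whose guarantees appear in Section 6. Proofs are collected in the supplementary materials.

## 2. Related works

Blumensath [4] analysed projected gradient iterations under a bi-Lipschitz embedding. Golbabaee and Davies [5] relaxed his condition to $\beta<2\alpha$ and allowed inexact projections. For relative errors their hypothesis is $\sqrt{2\epsilon+\epsilon^2}<R^{-1/2}$ at best. A remark there quotes the scaling $R^{-1/2}$ for $\epsilon$, but the hypothesis permits only order $R^{-1}$, as in [3]. Their other scheme uses additive errors that shrink geometrically, so that the searches become increasingly exact.

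Hegde, Indyk and Schmidt [6] showed that approximate projections can defeat iterative hard thresholding, and repaired it with a second oracle for structured sparse models. It is noted in [5] that such a repair would be desirable for general models. We provide one for voxel-wise dictionaries.

Our neighbour lists are navigating nets [7], and the property we use is the shortcut reachability of Indyk and Xu [8]. Nets and trees have been used to recover a single signal from compressed measurements [9, 10], and to search under a distorted metric [11]. Applied to a whole image, the net descent of [10] would have cost exponential in the number of voxels. Here the voxels move separately, although the measurements couple them.

Dasgupta and Freund [12] bound the doubling dimension of manifolds under curvature assumptions. Our upper bounds instead use polynomial approximation and real algebraic counting, following the approach of Yomdin and Comte [13]; see [14] for recent covering bounds. Our lower bound uses two familiar ideas from pulse design: small-tip-angle expansions [15], and polynomial approximation in a tissue parameter [16]. We are not aware of earlier lower bounds, or of sequence-independent upper bounds, for the doubling dimension of Bloch responses.

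## 3. MRF imaging model

We regard complex spaces as real Euclidean spaces, with inner product $\mathrm{Re}\sum_t\bar x_ty_t$.

### 3.1. Bloch dynamic model

A *sequence* of length $L$ consists of rotations $Q_t\in SO(3)$, repetition times $TR_t>0$ and echo times $0\le TE_t\le TR_t$. A tissue has parameters $\theta=(r_1,r_2,\omega)=(1/T1,1/T2,2\pi B0)$. Let $E(T)$ multiply the transverse plane, identified with $\mathbb C$, by $e^{(-r_2+i\omega)T}$, and the longitudinal axis by $e^{-r_1T}$. The magnetization obeys

$$M_0=e_3,\qquad M_t=E(TR_t)\,Q_tM_{t-1}+(1-e^{-r_1TR_t})\,e_3. \tag{3.1}$$

The response $\mathcal B(\theta)\in\mathbb C^L$ lists the transverse parts of $E(TE_t)Q_tM_{t-1}$.

Parameters lie in a fixed compact box $\Theta$ on which $r_1,r_2>0$, and $K\in\{1,2,3\}$ of them vary. A *Bloch dictionary* is a finite set of atoms $\mathcal B(\theta)/\|\mathcal B(\theta)\|$ with $\theta\in\Theta$. It has *amplitude at least $\tau$* if $\|\mathcal B(\theta)\|\ge\tau\sqrt L$ for each atom.

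### 3.2. Model-based MRF reconstruction

Let $D\subset\mathbb C^L$ be any finite set of unit vectors. Let $\mathcal C$ consist of the images $X\in\mathbb C^{n\times L}$ whose rows have the form $X_v=\gamma_vp_v$, with $\gamma_v\ge0$ and $p_v\in D$. Given a linear operator $\mathcal A$, data $Y$ and any reference image $X_0\in\mathcal C$, put

$$f(X)=\|Y-\mathcal AX\|,\qquad w=f(X_0).$$

In Sections 5 and 6 we assume

$$\alpha\|X-X'\|^2\le\|\mathcal A(X-X')\|^2\le\beta\|X-X'\|^2\quad\forall X,X'\in\mathcal C,\qquad \beta<2\alpha. \tag{3.2}$$

Without loss of generality $\beta\le\|\mathcal A\|^2$, where $\|\mathcal A\|$ is the spectral norm. We fix a step size $\mu$ with $(2\alpha)^{-1}<\mu\le\beta^{-1}$, and define

$$\rho=\sqrt{\tfrac1{\mu\alpha}-1}<1,\qquad R=\frac{\|\mathcal A\|^2}{\alpha}.$$

For single-coil Cartesian sampling of $m$ out of $n$ locations, $\mathcal A=\sqrt{n/m}\,P_\Omega F$ and $R=n/(m\alpha)$. We therefore call $R$ the undersampling factor. The gradient update of $X$ is

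$$Z=X-\mu\mathcal A^H(\mathcal AX-Y).$$

## 4. The intrinsic dimension of fingerprint dictionaries

Let $2^{\dim_\tau(D)}$ be the least number such that, for every $q\in D$ and $r\ge\tau$, the atoms within $2r$ of $q$ can be covered by that many balls of radius $r$ centred in $D$. The doubling dimension is $\dim(D)=\dim_0(D)$.

Let $\Lambda_D(h,\tau)$ be the largest number of atoms whose pairwise distances lie in $[r,hr]$ for some $r\ge\tau$, $r>0$. Taking a maximal separated subset of a ball, and halving a ball $\lceil\log_23h\rceil$ times, give respectively

$$2^{\dim_\tau(D)}\le\Lambda_D(4,\tau),\qquad \Lambda_D(h,0)\le(6h)^{\dim(D)}. \tag{4.1}$$

**Theorem 4.1.** *Fix constant $TR$ and $TE$, a value of $T2$, $B0=0$, and a non-degenerate compact interval $I\subset(T2/2,\infty)$. Take distinct values $T1_1,\dots,T1_N\in I$, points $x_1,\dots,x_N$ in the unit ball of $\mathbb R^s$, and $0<\xi<1$. There are a scale $\kappa>0$ and a sequence of pulses about one axis, with flip angles of magnitude at most $90^\circ$, whose atoms $D_1,\dots,D_N$ satisfy*

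$$\Big|\,\kappa^{-1}\|D_j-D_k\|-\|x_j-x_k\|\,\Big|\le\xi\qquad\forall j,k.$$

*If the values $T1_j$ are equally spaced across $I$, then*

$$L\le Cs\big(N+\log(s/\xi)\big),\qquad \kappa\ge e^{-CN}(\xi/s)^C,$$

*and all responses have norm at least $1/C$. Here $C$ depends only on $TR,TE,T2$ and $I$.*

The construction uses very weak pulses to write an arbitrary polynomial in $e^{-TR/T1}$ into the longitudinal magnetization. The polynomial appears at second order in the flip angles, while the signal emitted during the writing depends on $T1$ only at third order. A $90^\circ$ pulse then reads the polynomial out.

**Theorem 4.2.** *Let $0<\tau\le1/10$ and $\ell=\log(1/\tau)$.*

*(a) For every sequence, every Bloch dictionary of amplitude at least $\tau$ and every $h\ge1$,*

$$\Lambda_D(h,\tau)\le\big(Ch\ell\log^{3/2}(h\ell)\big)^K,$$

*where $C$ depends only on $\Theta$. In particular, $\dim_\tau(D)\le(K+o(1))\log_2\ell$ as $\tau\to0$.*

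*(b) For constant $TR$ and $TE$, every Bloch dictionary has $\dim(D)=O(\log L)$. If only $T1$ varies, then $\dim(D)\le(1+o(1))\log_2L$.*

*(c) In the setting of Theorem 4.1, for every large $L$ some sequence of length $L$ has a dictionary with $\dim(D)\ge(1-o(1))\log_2L$. For every small $\tau$, some sequence has a dictionary of amplitude at least $\tau$ with $\dim_\tau(D)\ge\log_2\ell-O(1)$.*

**Remark 4.3.** For $T1$ dictionaries both bounds are sharp to leading order. For any box that contains such a $T1$ segment, the worst cases have order $\log L$ (at constant timing) and $\log\log(1/\tau)$.

**Remark 4.4.** The dictionaries in (c) have all their distances in $[1.2\kappa,1.6\kappa]$. Every atom is then a child of the root of the cover tree. For a query in $D$, the search of [3] is exhaustive for every $\epsilon$. These sequences are designed to be bad, and we make no such claim about the sequences used in [3].

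## 5. Tree searches under undersampling

### 5.1. Cover trees

We use the conventions of [3, 17]. A cover tree has nested levels $S_0\subseteq S_1\subseteq\cdots$, where $S_0$ is the root and $S_i=D$ for $i\ge i_{\max}$. Let $\sigma$ be the largest distance from the root.

Nodes of $S_i$ are more than $\sigma2^{-i}$ apart. Each node of $S_{i+1}$ has a parent in $S_i$ within $\sigma2^{-i}$, and nodes of $S_i$ are their own children. Thus the largest distance $\mathrm{maxdist}(q)$ from a level-$i$ node $q$ to a descendant is at most $\sigma2^{1-i}$.

For a query $p$, the search keeps the best atom seen so far and its distance $d_{\min}$. It begins at level $i=0$, with a warm start or the root as best atom. While

$$i<i_{\max}\quad\text{and}\quad\sigma2^{1-i}(1+\epsilon^{-1})>d_{\min}, \tag{5.1}$$

it evaluates the children of the surviving nodes and updates the best atom. It then discards each child $q$ with $\|p-q\|>d_{\min}+\mathrm{maxdist}(q)$, and increments $i$.

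CoverBLIP starts from $X^0=0$. In each voxel it searches for $Z_v/\|Z_v\|$, warm-started at the previous atom, and projects $Z_v$ onto the ray of the atom found. We consider its fixed-step version.

### 5.2. Tolerance and cost of CoverBLIP

Aliasing places the query far from the dictionary. The $(1+\epsilon)$ guarantee then says little, since many atoms are almost equally distant. The tree delivers more than this guarantee: its output is at least as good as some atom *close to the true one*.

**Theorem 5.1.** *Assume (3.2). If $\epsilon\le(1-\rho)/(16\sqrt R)$, the iterates of CoverBLIP satisfy*

$$\sqrt\alpha\,\|X^k-X_0\|\le\Big(\frac{1+\rho}2\Big)^k\|Y\|+\frac{7w}{1-\rho}.$$

*For every $\epsilon>0$ they satisfy*

$$\limsup_k\|X^k-X_0\|\le\frac{3w/\sqrt\alpha+6\epsilon\|X_0\|}{1-\rho}.$$

*If $\alpha=\beta=\mu=1$ and $w=0$, each iteration multiplies the error by at most $\epsilon\sqrt{R-1}$.*

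At $R=16$, the hypothesis of [3] requires $\epsilon<0.06$, whereas the last statement allows $\epsilon<0.258$. The 16-fold undersampled experiment in [3] uses $\epsilon=0.4$.

The next result shows that the threshold $R^{-1/2}$ and the error floor $\epsilon$ have the right order.

**Proposition 5.2.** *Let $K\ge1$ and $R\ge4$ be integers. There are a single-coil Cartesian operator with undersampling factor $R$ and a dictionary with $\dim(D)=O(K)$ for which $\alpha=\beta=1$, and for which the following hold for every cover tree, every $\mu\in(1/2,1]$ and every $0<\epsilon\le1$.*

*(a) If $\epsilon\ge256/\sqrt{R-1}$, then for some noiseless $X_0\neq0$ all iterates satisfy $\|X^k-X_0\|\ge\epsilon\|X_0\|/128$.*

*(b) If $\epsilon\le256/\sqrt{R-1}$, then for some noiseless $X_0$ the first iteration evaluates at least $(c\sqrt R)^K$ atoms in every voxel, where $c>0$ is an absolute constant.*

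The dictionary in this proposition samples a sphere. It is not claimed to be a Bloch dictionary.

### 5.3. HopBLIP algorithm

The cost in (b) arises because aliasing disables the pruning rule. We therefore stop looking for nearest neighbours, and only ensure that some candidate is much closer to the true atom than the current one.

Put $\eta=(1-\rho)/16$ and fix a target accuracy $\tau$. Off-line, for $0\le i\le\log_2(2/\tau)$, choose a maximal subset $\mathcal N_i\subseteq D$ with pairwise distances at least $\eta2^{-i}$. For each atom $p$, store the lists

$$N_i(p)=\{q\in\mathcal N_i:\ \|q-p\|\le3\cdot2^{-i}\}.$$

**Algorithm 1 (HopBLIP).** Start with $\gamma_v=0$ and arbitrary atoms $p_v$. Repeat the following steps, stopping early if $f(X)=0$.

1. Compute $Z$ and $r=f(X)\sqrt{\mu/n}$.
2. In each voxel $v$, select the levels $i\ge0$ that satisfy
$$2^{1-i}\ge\max\Big\{\tau,\frac{\eta r}{r+\gamma_v}\Big\}\qquad\text{and}\qquad\gamma_v2^{-i}\le8\|Z_v-X_v\|. \tag{5.2}$$
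3. Among $p_v$ and the atoms in the selected lists $N_i(p_v)$, find one with the largest correlation with $Z_v$. Make it the new $p_v$.
4. Set $\gamma_v=\max\{\langle Z_v,p_v\rangle,0\}$ and $X_v=\gamma_vp_v$.

The first condition in (5.2) omits moves too small to matter at the current residual. The second omits moves too large to improve the fit. On average, only $O(\log(R/\eta))$ levels satisfy both.

## 6. Convergence and search cost of HopBLIP

**Theorem 6.1.** *Assume (3.2) and let $0<\tau\le1/10$. After $\lceil2\log(1/\tau)/(1-\rho)\rceil$ iterations, HopBLIP returns $X$ with*

$$\|X-X_0\|\le\frac8{1-\rho}\Big(\frac w{\sqrt\alpha}+\tau\|X_0\|\Big). \tag{6.1}$$

*In each iteration, the number of correlations averaged over the voxels is at most*

$$1+\Lambda_D\Big(\frac6\eta,\frac{\eta\tau}2\Big)\cdot\min\Big\{\log_2\frac{36\sqrt R}\eta,\ \log_2\frac4\tau\Big\}.$$

Substituting (4.1) or Theorem 4.2(a) gives the total cost.

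**Corollary 6.2.** *Assume (3.2) and fix $\rho$. HopBLIP achieves (6.1) with $O(\ell)$ gradient evaluations, where $\ell=\log(1/\tau)$. Its total number of correlations, averaged over the voxels, is*

*(a) $2^{O(1+\dim(D))}\,\ell\log(2R)$ for an arbitrary dictionary;*

*(b) $O\big(\ell^{K+1}(\log\ell)^{3K/2}\log(2R)\big)$ for a Bloch dictionary of amplitude at least $\tau$.*

*The constant in (b) depends only on $\Theta$ and $\rho$. It does not depend on the pulses, their timing, $L$, $n$ or the number of atoms.*

**Remark 6.3.** Each correlation takes $O(L)$ operations, and the off-line construction is not counted. The embedding condition is the one used for exact searches in [3, 5], with no further restriction involving $\|\mathcal A\|$. On the instance of Proposition 5.2, with $\mu=1$, the cost is $2^{O(K)}\ell\log R$ in place of $(c\sqrt R)^K$.

## 7. Conclusions and future directions

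A small number of parameters does not bound the doubling dimension of a Bloch dictionary. Relaxation does bound it at every finite resolution, uniformly over sequences. Under the standard embedding condition, this weaker property suffices for reconstruction with polylogarithmic search cost. That cost need grow only logarithmically with undersampling.

The embedding condition remains an assumption. We have not optimized constants or run experiments, so the practical merit of HopBLIP at moderate $R$ is untested. For $K=2,3$, the leading constant of the worst-case $\dim_\tau$ is known only to lie between $1$ and $K$.

## Supplementary materials

## A. Proofs of the results in Section 4

We use the inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$ without further comment.

### A.1. Proof of Theorem 4.1

Put $a=e^{-TR/T1}$ and $b=e^{-TR/T2}$. Then $a$ ranges over a compact subinterval of $(b^2,1)$. Write $a_j$ for its value at $T1_j$. Constants depend only on $TR,TE,T2$ and $I$.

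The magnetization stays in a plane with coordinates $(y,z)$. Relaxation and a pulse of angle $\phi$ act by

$$(y,z)\mapsto(by,\ az+1-a),\qquad (y,z)\mapsto(y\cos\phi+z\sin\phi,\ z\cos\phi-y\sin\phi).$$

Their composition is a contraction with ratio $\max(a,b)$, which is uniformly below one. The recorded sample is the value of $y$ after the pulse, times a constant $e^{-TE/T2}$ that we drop.

*Interpolation.* For $i=1,\dots,s$, choose $P_i(a)=\sum_{k<N}c_{i,k}a^k$ with

$$\tfrac12a_j(a_j-b^2)P_i(a_j)=x_{j,i}\qquad\forall j.$$

Let $\Gamma\ge1$ bound all $|c_{i,k}|$. For equally spaced $T1_j$ we may take $\Gamma\le C^N$. Indeed, consecutive $a_j$ then differ by at least $c/N$, so

$$\prod_{k\ne j}|a_j-a_k|\ge(c/N)^{N-1}(j-1)!\,(N-j)!\ge(c/2e)^{N-1},$$

while the numerators of the Lagrange polynomials have coefficients at most $2^{N-1}$.

*One block.* Fix $i$, a sign $\pm$ and a small $\delta>0$. Define

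$$v_t=\sqrt{1\pm c_{i,N-t}/\Gamma}\quad(1\le t\le N),\qquad v_0=v_{N+1}=0.$$

The block consists of the pulses $\phi_t=\delta(v_t-bv_{t-1})$ for $1\le t\le N+1$, one $90^\circ$ pulse, and $\lceil C\log(1/\delta)\rceil$ pulses of angle zero.

Suppose the block starts within $\delta^3$ of equilibrium. We claim that the state after pulse $t\le N+1$ is

$$(\delta v_t,\ 1-\delta^2\zeta_t)+O(\delta^3),\qquad\text{where}\quad\zeta_0=0,\quad\zeta_t=a\zeta_{t-1}+\tfrac12(v_t^2-b^2v_{t-1}^2). \tag{A.1}$$

The numbers $v_t$ and $\zeta_t$ are uniformly bounded. Relax the point $(\delta v_{t-1},1-\delta^2\zeta_{t-1})$ and rotate it by $\delta u$, where $u=v_t-bv_{t-1}$. Up to $O(\delta^3)$, the result is

$$\big(\delta(bv_{t-1}+u),\ 1-\delta^2(a\zeta_{t-1}+\tfrac12u^2+ubv_{t-1})\big)=(\delta v_t,\ 1-\delta^2\zeta_t).$$

By contraction these one-step errors sum geometrically. This proves (A.1) uniformly in $t$ and $N$.

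Solving the recursion gives $\zeta_{N+1}=\frac12(a-b^2)\sum_{t=1}^Nv_t^2a^{N-t}$. For $a=a_j$, the sample after the $90^\circ$ pulse is therefore

$$1-\delta^2a_j\zeta_{N+1}+O(\delta^3)=1-\delta^2\big(g_j\pm x_{j,i}/\Gamma\big)+O(\delta^3).$$

Here $g_j=\frac12a_j(a_j-b^2)\sum_{k<N}a_j^k$ is bounded and is the same for all blocks. The remaining samples decay by powers of $b$. At the end of the block the state is again within $\delta^3$ of equilibrium.

*The whole sequence.* Concatenate the $2s$ blocks, so that $L\le Cs(N+\log(1/\delta))$. Let $\psi=(0,\dots,0,1,b,b^2,\dots)$ be the decay profile within a block, starting at the $90^\circ$ pulse. Note that $1\le\|\psi\|\le C$. Define three vectors block by block:

- $\Psi$ equals $\psi$ in every block;
- $V$ contains the numbers $v_t$ at the weak pulses, and zeros elsewhere;
- $\iota(x)$ equals $\pm x_i\psi$ in block $(i,\pm)$.

The vector $\iota(x)$ is orthogonal to $\Psi$, because the signs come in pairs, and to $V$, because their supports are disjoint. Moreover $\|\iota(x)\|=\sqrt2\|\psi\|\|x\|$.

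We have shown that the $j$-th response is

$$\mathcal B_j=(1-\delta^2g_j)\Psi+\delta V-\delta^2\iota(x_j)/\Gamma+O(\delta^3\sqrt L),$$

with the error measured in norm. Put $U=\Psi+\delta V$, which does not depend on $j$. Since $\|V\|\le\sqrt{2L}$,

$$\frac{\mathcal B_j}{1-\delta^2g_j}=U-\delta^2\iota(x_j)/\Gamma+O(\delta^3\sqrt L).$$

The first two terms are orthogonal, so their combined squared norm is $\|U\|^2+O(\delta^4)$, with $\|U\|\ge1$. Hence

$$D_j=\frac{U-\delta^2\iota(x_j)/\Gamma+O(\delta^3\sqrt L)}{\|U\|}.$$

With $\kappa=\sqrt2\|\psi\|\delta^2/(\Gamma\|U\|)$, this yields

$$\kappa^{-1}\|D_j-D_k\|=\|x_j-x_k\|+O(\Gamma\delta\sqrt L).$$

Choose $\delta=c\,\xi^2/(\Gamma^2sN)$. Since $\delta L\le CsN$, the error is $O(\Gamma\sqrt{\delta sN})$, which is at most $\xi$ for small $c$. This choice also gives $\|U\|\le C\sqrt s$ and $\|\mathcal B_j\|\ge1/C$. The bounds on $L$ and $\kappa$ follow from $\Gamma\le C^N$. ∎

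### A.2. A counting lemma

We use Warren's theorem [18]: if $H\ge k$, then $H$ real polynomials of degree at most $\nu$ in $k$ variables realize at most $(4e\nu H/k)^k$ sign vectors in $\{-1,1\}^H$.

**Lemma A.1.** *Let $\Phi$ be a polynomial map of degree at most $\nu\ge1$ from $\mathbb R^k$ to a Euclidean space of any finite dimension. Let $h\ge1$ and $r>0$. If $M$ points $u_j=\Phi(\theta_j)/\|\Phi(\theta_j)\|$ have pairwise distances in $[r,hr]$, then*

$$M\le\big(C_kh\nu\log^{3/2}(2h\nu)\big)^k.$$

*Proof.* Assume $M\ge2$. Draw $J=\lceil3\log_2M\rceil$ independent standard Gaussian vectors $g_l$.

For a given pair and a given $l$, the event $|\langle g_l,u_j-u_{j'}\rangle|<r/2$ has probability below $1/2$. So, with probability at least $3/4$, every pair differs by at least $r/2$ along some $g_l$. Put $t=\sqrt{2\log(4JM)}$. With probability at least $1/2$, we have $|\langle g_l,u_j-u_1\rangle|\le hrt$ for all $j,l$. Fix vectors with both properties and with all $\langle g_l,u_j\rangle\ne0$.

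For each $l$, cover the range of the numbers $\langle g_l,u_j\rangle$ by a grid of at most $8ht+2$ thresholds $c$ with spacing $r/4$. Shift the grid so that no threshold equals any $\pm\langle g_l,u_j\rangle$. The signs of $\langle g_l,u_j\rangle-c$ then distinguish all $M$ points.

Each such sign is determined by the signs at $\theta_j$ of the polynomials

$$\langle g_l,\Phi\rangle\qquad\text{and}\qquad\langle g_l,\Phi\rangle^2-c^2\|\Phi\|^2,$$

none of which vanishes there. There are $O(h\log^{3/2}M)$ of these polynomials, each of degree at most $2\nu$. Repeating some if necessary, Warren's theorem gives

$$M\le(C_kh\nu\log^{3/2}M)^k.$$

This implies $\log M\le C'_k\log(2h\nu)$, and substituting back proves the lemma. ∎

### A.3. Proof of Theorem 4.2

*(a)* Let $r_*>0$ be the minimum of $r_1$ and $r_2$ on $\Theta$. Allow each varying parameter to be complex, within $r_*/4$ of its interval.

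As a $3\times3$ matrix, $E(T)$ has a fixed orthonormal eigenbasis in $\mathbb C^3$. Its eigenvalues are $e^{-r_1T}$ and $e^{(-r_2\pm i\omega)T}$, so $\|E(T)\|\le e^{-r_*T/2}$. Also

$$|1-e^{-r_1T}|\le|r_1|\int_0^Te^{-r_*u/2}\,du\le c_0\big(1-e^{-r_*T/2}\big),\qquad c_0=\sup\frac{2|r_1|}{r_*}\ge1.$$

Induction in (3.1) gives $\|M_t\|\le c_0$, for all pulses and timings. Each of the $2L$ real coordinates of $\mathcal B$ thus extends holomorphically, with modulus at most $c_0$, to a complex neighbourhood that depends only on $\Theta$.

This neighbourhood contains a product of Bernstein ellipses with some parameter $\varrho>1$. The classical coefficient bound [19, Theorem 8.1], applied in each variable, bounds the Chebyshev coefficient of multi-index $\mathbf k$ by $2^Kc_0\varrho^{-|\mathbf k|}$. Truncation at total degree $\nu=O(\ell)$ therefore gives a polynomial map with

$$\|\mathcal B-\Phi\|\le\tau^2\sqrt L/8\quad\text{on }\Theta.$$

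By the amplitude assumption, each atom is within $\tau/4$ of the corresponding normalized value of $\Phi$. For $r\ge\tau$, distances in $[r,hr]$ become distances in $[r/2,3hr/2]$. Lemma A.1 gives the bound on $\Lambda_D$, and (4.1) gives the bound on $\dim_\tau$.

*(b)* At constant timing, $\mathcal B$ is a polynomial of degree at most $L$ in five real variables. These are $e^{-r_1TR}$ and the real and imaginary parts of $e^{(-r_2+i\omega)TR}$ and $e^{(-r_2+i\omega)TE}$. If only $T1$ varies, the first variable suffices. Apply Lemma A.1 with $h=4$, and then (4.1).

*(c)* By Hoeffding's inequality, for $s=\lceil C\log N\rceil$ there are $N$ vectors in $\{\pm s^{-1/2}\}^s$ with pairwise distances in $[1.3,1.5]$. Apply Theorem 4.1 with equally spaced $T1_j$ and $\xi=0.1$. We obtain $N$ atoms with distances in $[1.2\kappa,1.6\kappa]$, where

$$L\le CN\log N,\qquad\kappa\ge e^{-CN},$$

and the amplitude is at least $1/(C\sqrt{N\log N})$.

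All atoms lie within $1.6\kappa$ of any one of them, and a ball of radius $0.8\kappa$ around an atom contains no other. Hence $\dim_\tau(D)\ge\log_2N$ whenever $\tau\le0.8\kappa$.

For the first claim, take $N=\lfloor cL/\log L\rfloor$ and prepend pulses of angle zero to reach length $L$. For the second, take $N=\lfloor c\ell\rfloor$. ∎

## B. Proofs of the results in Sections 5 and 6

For unit vectors $p,p'$ and $\gamma,\gamma'\ge0$, the triangle inequality gives

$$\gamma\|p-p'\|\le\|\gamma p-\gamma'p'\|+|\gamma-\gamma'|\le2\|\gamma p-\gamma'p'\|. \tag{B.1}$$

By (3.2), every $X\in\mathcal C$ satisfies

$$\sqrt\alpha\,\|X-X_0\|\le f(X)+w. \tag{B.2}$$

The following lemma is the majorization argument of [4, 5], with an arbitrary comparison image in place of $X_0$.

**Lemma B.1.** *Let $X,X^+,U\in\mathcal C$, and let $Z$ be the gradient update of $X$. If $\|X^+-Z\|\le\|U-Z\|$, then*

$$f(X^+)\le\rho f(X)+2w+2\sqrt\beta\,\|U-X_0\|.$$

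*Proof.* The function

$$G(W)=f(W)^2+\mu^{-1}\|W-X\|^2-\|\mathcal A(W-X)\|^2$$

equals $\mu^{-1}\|W-Z\|^2$ plus a constant. Using $\mu\le1/\beta$, then the hypothesis, then the lower bound in (3.2),

$$f(X^+)^2\le G(X^+)\le G(U)\le f(U)^2+\rho^2\|\mathcal A(U-X)\|^2.$$

Thus $f(X^+)\le f(U)+\rho\,(f(U)+f(X))$. Finally, $f(U)\le w+\sqrt\beta\,\|U-X_0\|$. ∎

### B.1. Proof of Theorem 5.1

Let the search return $\hat q$ for a query $p$, and let $p_0$ be any atom. We first show that some atom $q$ satisfies

$$\|p-\hat q\|\le\|p-q\|\qquad\text{and}\qquad\|q-p_0\|\le\epsilon\|p-p_0\|. \tag{B.3}$$

The atom $q$ is implicit in the correctness proof of [17].

If $\|p-\hat q\|\le\|p-p_0\|$, take $q=p_0$. Otherwise no ancestor of $p_0$ was discarded, and $p_0$ was not evaluated. The search therefore stopped at a level $i<i_{\max}$ with

$$t(1+\epsilon^{-1})\le\|p-\hat q\|,\qquad t=\sigma2^{1-i}.$$

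If $i\ge1$, let $q$ be the level-$i$ ancestor of $p_0$, which was evaluated. If $i=0$, let $q=\hat q$. In both cases $\|q-p_0\|\le t$ and

$$\|p-\hat q\|\le\|p-q\|\le\|p-p_0\|+t.$$

Hence $t\le\epsilon\|p-p_0\|$, which proves (B.3).

Now take a voxel with $(X_0)_v=\gamma_0p_0$ and $p=Z_v/\|Z_v\|$, and put $U_v=\gamma_0q$. If $Z_v=0$, put $U_v=(X_0)_v$ instead. Since $\langle Z_v,\hat q\rangle\ge\langle Z_v,q\rangle$, the new voxel is at least as close to $Z_v$ as $U_v$ is. By (B.3), (B.1) and $\|p-p_0\|\le2$,

$$\|U-X_0\|\le2\epsilon\min\{\|Z-X_0\|,\|X_0\|\}. \tag{B.4}$$

Write $f=f(X)$. From (B.2), $\beta/\alpha\le R$ and $\mu\le1/\beta$,

$$\sqrt\beta\,\|Z-X_0\|\le\sqrt\beta\,\|X-X_0\|+\sqrt\beta\,\mu\|\mathcal A\|f\le\sqrt R\,(2f+w).$$

Lemma B.1 now gives

$$f(X^+)\le(\rho+8\epsilon\sqrt R)f+(2+4\epsilon\sqrt R)w\le\tfrac{1+\rho}2f+3w.$$

Iterating from $f(0)=\|Y\|$ and applying (B.2) proves the first claim.

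The other term in (B.4) gives $f(X^+)\le\rho f+2w+4\epsilon\sqrt\beta\,\|X_0\|$. Together with (B.2) and $\beta<2\alpha$, this proves the second claim.

For the third, polarization shows that $\mathcal A$ is an isometry on the real span of $\mathcal C$. So $Z-X_0=(\mathrm{Id}-\mathcal A^H\mathcal A)(X-X_0)$ is orthogonal to this span, and its norm is at most $\sqrt{R-1}\,\|X-X_0\|$. In particular $\|Z_v\|\ge\gamma_0$, so

$$\|Z_v-\gamma_0p_0\|^2\ge\|Z_v\|\gamma_0\|p-p_0\|^2\ge\gamma_0^2\|p-p_0\|^2.$$

This removes the factor 2 in the first bound of (B.4). By Pythagoras' theorem,

$$\|X^+-X_0\|\le\|U-X_0\|\le\epsilon\sqrt{R-1}\,\|X-X_0\|.\qquad∎$$

### B.2. Proof of Proposition 5.2

Let $R$ divide $n$, and split k-space into $R$ equal classes. Frame $t$ samples class $t\bmod R$, as in the shifting pattern of [3]. Put $\mathcal A=\sqrt R\,P_\Omega F$ with $F$ unitary, and take $L=R(K+1)$.

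Let $W$ be the $(K+1)$-dimensional space of real signals that are constant on each of the $K+1$ consecutive runs of $R$ frames. Each run samples k-space exactly once, so $\mathcal A$ is an isometry on images with rows in $W$. Let $D$ be any finite $R^{-1/2}$-dense subset of the unit sphere of $W$. Then $\alpha=\beta=1$, $\|\mathcal A\|^2=R$ and $\dim(D)=O(K)$.

Let every row of $X_0$ equal one atom $p_0$. All iterates are then spatially constant; write $x$ for their common row. On constant images, $\mathcal A^H\mathcal A$ multiplies by $R$ the frames that sample frequency zero, and annihilates the others. Consequently

$$Z_v=(1-\mu)x+\mu p_0+z^\perp,\qquad z^\perp\perp W,\qquad\|z^\perp\|=\mu\sqrt{R-1}\,\|x-p_0\|. \tag{B.5}$$

By induction $\|x\|\le1$, so the component of $Z_v$ in $W$ has norm at most one.

*(a)* Let $j$ be the first level with $\sigma2^{-j}\le\epsilon/8$. Since $\sigma\ge1$, the nodes of $S_j$ are more than $\epsilon/16$ apart.

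A point of the sphere at distance $\epsilon/32$ from one node is at least that far from all nodes of $S_j$. Since $R^{-1/2}\le\epsilon/64$, some atom $p_0$ is at least $\epsilon/64$ from $S_j$. By (B.1), it is at least $\epsilon/128$ from every ray through $S_j$.

Suppose that the current atom lies in $S_j$, as the root does initially. Then (B.5) gives $\|z^\perp\|\ge1$, so the normalized query is at distance at least $1/\sqrt2$ from $W$. Because $\sigma2^{1-j}(1+\epsilon^{-1})\le1/2$, rule (5.1) stops the search by level $j$. The next atom thus also lies in $S_j$, and (a) follows by induction.

*(b)* In the first iteration $x=0$, and the query satisfies

$$\|p-q\|^2=2-2R^{-1/2}\langle p_0,q\rangle\qquad\forall q\in D.$$

These distances lie in $[1,2]$ and differ from each other by at most $2R^{-1/2}$. A node can therefore be discarded only if its maxdist is below $2R^{-1/2}$. The search can stop before the last level only if $\sigma2^{1-i}\le2\epsilon$.

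It follows that every atom is within $2\max\{R^{-1/2},\epsilon\}$ of an evaluated atom. So balls of radius $C/\sqrt R$ around the evaluated atoms cover the sphere. Their projections cover the unit ball of $\mathbb R^K$, and comparing volumes shows that there are at least $(\sqrt R/C)^K$ of them. ∎

### B.3. Proof of Theorem 6.1

*One voxel.* Let the current voxel be $x=\gamma p$, the reference voxel $x_0=\gamma_0p_0$, the gradient update $z$ and the new voxel $x^+$. Put $e=\|x-x_0\|$. We construct $u$ on the ray of some atom such that

$$\|x^+-z\|\le\|u-z\|,\qquad\|u-x_0\|\le2\eta e+\eta r+\tau\gamma_0. \tag{B.6}$$

Note that $x^+$ is a nearest point to $z$ on the rays of all the candidates, which include $p$.

Suppose first that $\|p-p_0\|\le\max\{\tau,\eta r/(r+\gamma)\}$. Take $u=\gamma_0p$. Since $\gamma_0\le\gamma+e$,

$$\|u-x_0\|\le\tau\gamma_0+\frac{\eta r(\gamma+e)}{r+\gamma}\le\tau\gamma_0+\eta r+\eta e,$$

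and (B.6) holds.

Otherwise choose $i\ge0$ with $2^{-i}<\|p-p_0\|\le2^{1-i}$. This level satisfies the first condition in (5.2). Choose $q\in\mathcal N_i$ within $\eta2^{-i}$ of $p_0$. Then

$$2^{-i-1}\le\|q-p\|\le3\cdot2^{-i},$$

so $q\in N_i(p)$. Take $u=\gamma_0q$. By (B.1),

$$\|u-x_0\|\le\eta\gamma_0\|p-p_0\|\le2\eta e.$$

If level $i$ was selected, then $q$ was a candidate and (B.6) holds. If not, the second condition in (5.2) fails, and (B.1) gives

$$\|u-x\|\ge\tfrac12\gamma\|q-p\|\ge\tfrac14\gamma2^{-i}>2\|z-x\|.$$

Hence $\|u-z\|>\|x-z\|\ge\|x^+-z\|$, and (B.6) holds again.

*Convergence.* Assemble the vectors $u$ into an image $U\in\mathcal C$, and write $f=f(X)$. Using (B.6), (B.2), $\beta<2\alpha$ and $r\sqrt{n\beta}\le f$,

$$\sqrt\beta\,\|U-X_0\|\le2\sqrt2\,\eta(f+w)+\eta f+\tau\sqrt\beta\,\|X_0\|\le4\eta(f+w)+\tau\sqrt\beta\,\|X_0\|.$$

Since $8\eta=(1-\rho)/2$, Lemma B.1 gives

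$$f(X^+)\le\tfrac{1+\rho}2f+3w+2\tau\sqrt\beta\,\|X_0\|.$$

After the stated number of iterations,

$$f\le\tau\|Y\|+\frac{6w+4\tau\sqrt\beta\,\|X_0\|}{1-\rho}.$$

Now $\|Y\|\le w+\sqrt\beta\,\|X_0\|$ and (B.2) give (6.1). If the algorithm stops early, (6.1) follows directly from (B.2).

*Cost.* A selected level has $2^{-i}\ge\tau/2$, so there are at most $\log_2(4/\tau)$ of them. The atoms of a selected list have pairwise distances in $[\eta2^{-i},6\cdot2^{-i}]$. The list therefore has at most $\Lambda_D(6/\eta,\eta\tau/2)$ elements.

Put $s_v=\|Z_v-X_v\|$. The selected values of $2^{-i}$ lie between $\eta r/(2(r+\gamma_v))$ and $\min\{1,8s_v/\gamma_v\}$, where the minimum is read as 1 if $\gamma_v=0$. The ratio of these limits is at most $(2/\eta)(1+8s_v/r)$. Voxel $v$ thus selects at most

$$\log_2\Big(\frac4\eta\Big(1+\frac{8s_v}r\Big)\Big)$$

levels. Finally,

$$\frac1n\sum_vs_v\le\frac{\|Z-X\|}{\sqrt n}\le\frac{\mu\|\mathcal A\|f}{\sqrt n}=\sqrt\mu\,\|\mathcal A\|\,r\le\sqrt R\,r.$$

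By concavity of the logarithm, the average number of selected levels is at most $\log_2(36\sqrt R/\eta)$. ∎
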